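# The Parameterized Sample Complexity of Hidden Solutions: Tight Exponents for Boolean Constraints under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganian, Khazaliya and Simonov used consistency checking to decide when a hidden solution of a graph problem can be learned from labeled instances. Their lower bounds concern the running time of proper learners. We ask how many *samples* an efficient learner needs when it may output any hypothesis. The parameter is the VC dimension $\ell$ on the support of the distribution, so $O(\ell)$ samples suffice given unlimited time.

We show that a hidden vertex cover, of unrestricted size, can be learned in polynomial time from $\tilde O(\ell^3)$ samples. Under the randomized Exponential Time Hypothesis, no fixed-parameter learner succeeds with $O(\ell^{a})$ samples for any $a<3$. Under the same hypothesis, we determine the optimal exponent of $\ell$ for every finite Boolean constraint language. It is a positive integer or infinite, and all of these values occur. Over any finite domain, a $k$-edge polymorphism gives exponent at most $k$. For the least such $k$, this is conditionally tight to within one in the worst case over languages with the same idempotent polymorphisms. All exponents refer to sample bounds that do not depend on the number of variables.

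## 1 Introduction

Parameterized PAC learning was introduced by Brand, Ganian and Simonov [6], and one of its distinctive features is that the parameter may describe the distribution. Ganian, Khazaliya and Simonov [16] developed the theory for learning a hidden solution from labeled instances. Their tool is *consistency checking*, the task of finding one solution that fits all given labels. It shows, for example, that a hidden 2-coloring cannot be learned efficiently by an algorithm that must output a coloring, under standard assumptions.

This approach leaves the number of samples largely unexamined. Its hardness results can also disappear when other hypotheses are allowed. Being a proper 2-coloring, a proper 3-coloring or a vertex cover is a conjunction of conditions on single edges. All three can therefore be predicted in polynomial time from $O(n^2)$ samples on $n$ vertices. In this article we show that these problems have very different sample complexities once the distribution is parameterized.

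**Samples versus Dimension.** Imagine that an unknown set of nodes in a network is monitored. Each observation is a set of links, together with one bit saying whether every link in the set has a monitored endpoint. The network may be huge while the link sets that actually occur are highly correlated. This is measured by the VC dimension $\ell$ of the labelings that node sets induce on the occurring link sets. Given unlimited time, a learner can draw $O(\ell)$ samples and solve consistency checking on them, however large the network is.

We define the *sample exponent* as the infimum of all $a\ge1$ such that $O(\ell^a)$ samples suffice for a learner running in time $f(\ell)\cdot n^{O(1)}$. It measures what computational efficiency costs in data, somewhat as the optimal degree of a polynomial kernel [13] measures the limits of preprocessing.

**The Sample Exponents of Constraint Problems.** We study hidden solutions of constraint satisfaction problems over a fixed finite language. Our algorithms are unconditional. Our lower bounds assume the randomized Exponential Time Hypothesis (rETH), and they hold for learners that output arbitrary circuits. Table 1 lists some concrete cases.

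| Hidden solution of | Samples that suffice | Sample exponent (rETH) |
|---|---|---|
| 2-Coloring, linear equations of bounded arity | $\tilde O(\ell)$ (Thm. 5) | $1$ |
| Implications | $\tilde O(\ell^2)$ (Thm. 10) | $2$ (Thm. 20) |
| Vertex Cover, Independent Set, 2-SAT | $\tilde O(\ell^3)$ (Thm. 9) | $3$ (Thms. 16, 20) |
| $r$-Hitting Set, $r\ge2$ | $\tilde O(\ell^{r+1})$ (Thm. 9) | $r+1$ (Thm. 16) |
| Horn 3-SAT | $\tilde O(\ell)$ in time $n^{O(\ell)}$ (Thm. 10) | $\infty$ (Thm. 14) |
| 3-Coloring, 3-SAT | $n^{O(1)}$ | $\infty^\star$ (Thms. 13, 20) |

*Table 1. Solution sizes are unrestricted, and learners run in polynomial time unless stated otherwise. The star marks that $o(n)$ samples are insufficient even for $\ell=1$.*

Theorem 20 extends the table to all finite Boolean languages. Apart from the affine and implicative cases, the exponent equals the least arity of a near-unanimity polymorphism, and it is infinite if there is none.

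On larger domains we consider the worst case over languages with given idempotent polymorphisms (Theorem 18). Under rETH, this worst case is $1$ exactly when there is a Mal'tsev polymorphism. It is finite exactly when there is an edge polymorphism, and we determine it to within one.

The algorithms solve consistency checking approximately, with a ratio that depends only on $\ell$. Their analysis rests on an approximate version of the Baker–Pixley theorem (Lemma 8). For the cubic lower bound, we encode about $\ell^3$ bits of a satisfying assignment in the labels of graphs whose dimension is only $\ell$. A parameterized PCP theorem keeps the dimension small.

The hard distributions have $n$ much larger than $\ell$. Except in the starred case, our lower bounds say nothing about sample bounds that contain a factor of $\log n$.

**Related Work.** Tradeoffs between time and samples were first obtained from cryptographic [12] and average-case [11] assumptions. There are barriers to basing the hardness of improper learning on worst-case assumptions [1], and the recent ETH-based bounds for monotone circuits [8] restrict the hypothesis.

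The closest work is by Blanc, Koch, Strassle and Tan [4]. They obtained tradeoffs from worst-case hardness for specially constructed classes of VC dimension one. We borrow their idea of guessing the labels of the learner's sample, and Theorem 13 is essentially their argument applied to colorings. To our knowledge, tight polynomial dependencies on the dimension have not previously been derived from a worst-case assumption for natural problems.

Edge polymorphisms also govern the dual task of learning an instance from labeled assignments [19]. Lemma 7 builds on the analysis of critical relations by Kearnes and Szendrei [21]. Lemma 15 combines the FGLSS graph [14] with dispersers, as in [9].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. The notation $\tilde O$ hides factors polylogarithmic in $\ell$, $1/\varepsilon$ and $1/\delta$. Constants may depend on the constraint language.

### 2.1 Learning Hidden Solutions

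A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. An *instance* over a set $V$ of $n$ variables is a set of constraints $R(v_1,\dots,v_r)$ with $R\in\Gamma$, where variables may repeat. The tuple $(v_1,\dots,v_r)$ is the *scope* of the constraint. An assignment $g\in D^V$ *accepts* an instance, or gives it label $1$, if it satisfies all of its constraints. Otherwise it *rejects* the instance, or gives it label $0$.

The *dimension* of a set of instances is the largest size of a subset on which assignments produce every possible labeling. By Sauer's lemma, $M\ge\ell\geq 1$ instances of dimension at most $\ell$ receive at most $(eM/\ell)^\ell$ labelings.

> **Learn($\Gamma$)**
>
> **Input:** Numbers $n,\varepsilon,\delta$ and $\ell\ge1$, and access to instances drawn from an unknown distribution and labeled by an unknown $h\in D^V$. The support of the distribution has dimension at most $\ell$.
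>
> **Parameter:** $\ell$.
>
> **Output:** With probability at least $1-\delta$, a circuit that mislabels a fresh instance with probability at most $\varepsilon$.

**Definition 1.** A learner is *fixed-parameter* if it runs in time $f(\ell)\cdot\mathrm{poly}(n,1/\varepsilon,1/\delta)$ for some function $f$. It *uses $O(m)$ samples*, for a function $m(\ell,n)\ge1$, if it draws at most $C_{\varepsilon,\delta}\cdot m(\ell,n)$ samples. The *sample exponent* $\sigma(\Gamma)$ is the infimum of all $a\ge1$ for which some fixed-parameter learner uses $O(\ell^a)$ samples. It is $\infty$ if there is no such $a$.

### 2.2 Polymorphisms

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. The nonempty relations preserved by all polymorphisms are exactly those that are *pp-definable*, that is, definable from $\Gamma$ using conjunction, equality and existential quantification.

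An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. We regard $D$ as an algebra whose operations are the idempotent polymorphisms. All other algebras below are finite and arise from it by products, subalgebras and quotients. The assignments accepting an instance form a subalgebra of $D^V$, and every block of a congruence is a subalgebra.

For $k\ge2$, a *$k$-edge operation* has arity $k+1$. It returns $x$ on $(y,y,x,\dots,x)$, on $(y,x,y,x,\dots,x)$, and on every tuple of $x$'s with a single $y$ in one of the positions $4,\dots,k+1$. Let $e(\Gamma)$ be the least $k$ for which $\Gamma$ has a $k$-edge polymorphism, or $\infty$ if there is none.

We have $e(\Gamma)=2$ exactly when $\Gamma$ has a *Mal'tsev* polymorphism, meaning one with $p(x,y,y)=p(y,y,x)=x$. A *near-unanimity* operation of arity $k\ge3$ returns $x$ whenever at least $k-1$ arguments equal $x$. Adding a dummy first argument turns it into a $k$-edge operation.

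**Fact 2.** Suppose that $\Gamma$ has a $k$-edge polymorphism.

1. One can extend a partial assignment to a solution of an instance, or report that this is impossible, in polynomial time [19].
2. There is a term $P$ of arity $3+k$ with $P(x,x,y;\,z,y,\dots,y)=y$ and $P(y,x,x;\,y,\dots,z,\dots,y)=y$. In the second identity, $z$ may occupy any one of the positions $2,\dots,k$ after the semicolon [21].
3. The variety generated by $D$ is congruence modular [3].

We use the following properties of the commutator in congruence modular varieties [15, Chapters 4–6]. A congruence $\mu$ is *abelian* if $[\mu,\mu]=0$. For a surjective homomorphism $\pi$, let $\pi\alpha$ be the transitive closure of the image of the congruence $\alpha$.

- **(C1)** The commutator is monotone, and $[\alpha,\alpha']\le\alpha\wedge\alpha'$.
- **(C2)** $\pi[\alpha,\alpha']=[\pi\alpha,\pi\alpha']$.
- **(C3)** An abelian congruence permutes with every congruence.
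- **(C4)** There is a term $p$ such that $p(x,y,y)=x$ always holds, and $p(x,x,y)=y$ holds whenever an abelian congruence relates $x$ and $y$.

### 2.3 Complexity Assumptions

rETH asserts that, for some $\rho>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\rho N})$. It implies the same assertion for formulas promised to have at most one solution [7].

We also need the following weakening of the PCP theorem of Guruswami, Lin, Ren, Sun and Wu [17, Theorems 1.8 and 4.2], obtained by taking their parameter to be about $\kappa^{3/2}$.

**Fact 3.** There is a constant $q$ such that the following holds for every $\Delta$ and every sufficiently large constant $\kappa$. For large $N$, satisfiability of 3-CNF formulas with $N$ variables and at most $\Delta N$ clauses has a PCP verifier with perfect completeness and soundness $1/2$. The verifier has at most $\kappa^2$ random strings, reads at most $q$ symbols from an alphabet of size at most $2^{N/\kappa}$, and runs in time $O(2^{N/\kappa})$.

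## 3 Learning via Approximate Consistency Checking

Throughout this section, $Q$ is the set of assignments that accept all positive samples. It is the solution set of their union, and it contains $h$. Our hypotheses are *conjunctions* of members of $Q$: they accept an instance if all of the chosen members do.

Call a subset of $Q$ a *$\gamma$-pool* if, for every nonempty set of negative samples, one of its members rejects at least a $\gamma$ fraction of that set.

**Lemma 4.** Suppose that a $\gamma$-pool can be computed from every sample, where $1/\gamma$ is polynomial in $\ell$. Then $\tilde O(\ell/(\gamma\varepsilon))$ samples suffice for Learn($\Gamma$), with polynomial overhead in running time.

*Proof.* Draw $m$ samples. Repeatedly choose the member of the pool that rejects the most negative samples not yet rejected. After at most $s=\lceil\gamma^{-1}\ln m\rceil+1$ rounds, the conjunction of the chosen members is consistent with the sample.

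Conjunctions of at most $s$ assignments produce $m^{O(\ell s)}$ labelings on any $2m$ instances from the support. By the double sampling bound [5], the probability that a consistent one has error above $\varepsilon$ is at most $m^{O(\ell s)}2^{-\varepsilon m/2}$. This is at most $\delta$ for some $m=\tilde O(\ell/(\gamma\varepsilon))$. ∎

We start with the case that contains 2-Coloring, whose edge relation is preserved by $x\oplus y\oplus z$. Here random members of $Q$ can take the place of a pool.

**Theorem 5.** If $\Gamma$ has a Mal'tsev polymorphism, then Learn($\Gamma$) can be solved in polynomial time from $\tilde O(\ell/\varepsilon)$ samples.

*Proof.* Generate a member of $Q$ by fixing the variables one at a time, each to a uniformly random value among those that still extend to a member of $Q$. Consider a negative sample and the scope $\bar v$ of a constraint in it that $h$ violates. Let $F$ be the set of values that $\bar v$ can still take. Let $F_d$ be the corresponding set after the next variable is fixed to $d$.

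The sets $F_d$ are pairwise equal or disjoint. Indeed, let $g_1,g_2,g_3$ be remaining solutions that give the next variable the values $d,d,d'$, with $g_2(\bar v)=g_3(\bar v)$. Then $p(g_1,g_2,g_3)$ gives that variable the value $d'$ and agrees with $g_1$ on $\bar v$.

Hence in each step either every choice preserves $F$ or every choice shrinks it. In the second case, $h(\bar v)$ is retained with probability at least $1/|D|$. Since $F$ can shrink only a constant number of times, the sample is rejected with probability bounded below by a positive constant.

So $s=O(\log(m/\delta))$ independent members of $Q$ together reject all negative samples with probability at least $1-\delta/2$. The bound in the proof of Lemma 4 completes the argument. ∎

The next lemma explains how small dimension produces good pools. If assignments that reject few samples could be combined freely, they would create too many labelings.

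**Lemma 6.** Fix an integer $c\ge1$ and $\tau>0$. Let $X_1,\dots,X_t$ have dimension at most $\ell$. For every nonempty $T\subseteq[t]$ with $|T|\le c$, let $g_T$ be an assignment that rejects all $X_i$ with $i\in T$. Suppose that for every nonempty $Y\subseteq[t]$, the subalgebra generated by the $g_T$ with $T\subseteq Y$ has a member that rejects at least $\tau|Y|$ of the $X_i$ with $i\in Y$. Then some $g_T$ rejects $\Omega(t/\ell^c)$ of the instances.

*Proof.* Let $M=C\ell$, where the integer $C$ is large in terms of $\tau$. Suppose that every $g_T$ rejects at most a $\frac12(2M)^{-c}$ fraction of the instances.

Draw $2M$ indices independently and uniformly from $[t]$. Call a draw *bad* if its instance is rejected by some $g_T$ with $T$ formed from at most $c$ of the other draws. Each draw is bad with probability at most $1/2$, so some outcome has $M$ draws that are not bad. Repeated indices are bad, so these draws form a set $I$ of size $M$. For $T\subseteq I$, the assignment $g_T$ accepts every $X_j$ with $j\in I\setminus T$.

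Let $Y\subseteq I$ with $|Y|\ge M/2$. Every assignment generated by the $g_T$ with $T\subseteq Y$ accepts all $X_j$ with $j\in I\setminus Y$. Thus some assignment rejects, within $I$, exactly a set $Y'\subseteq Y$ of size at least $\tau M/2$.

There are at least $2^{M-1}$ choices of $Y$, and each $Y'$ lies in at most $2^{M-\tau M/2}$ of them. Hence $I$ receives at least $2^{\tau C\ell/2-1}$ labelings. For large $C$ this exceeds Sauer's bound $(eC)^\ell$. ∎

For a near-unanimity polymorphism of arity $k$, the Baker–Pixley theorem [2] says that a tuple belongs to an invariant relation as soon as all its projections onto $k-1$ coordinates belong to the corresponding projections of the relation. This fails for edge polymorphisms, as a single long linear equation shows. We prove that such a tuple can still be matched on a constant fraction of its coordinates. The first step is to understand minimal failures.

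**Lemma 7.** Let $\Gamma$ have a $k$-edge polymorphism, $k\ge3$. Let $S\le B_1\times\dots\times B_r$ be subdirect, let $\mu_j$ be a minimal nonzero congruence of $B_j$, and let $y\in\prod_j B_j\setminus S$. Suppose that for each $j$, some $u^j\in S$ differs from $y$ only in coordinate $j$, where its entry $a_j$ is $\mu_j$-related to $y_j$.

(a) If one $\mu_j$ is abelian, then all are.

(b) If $r\ge k$, then all $\mu_j$ are abelian.

*Proof.* Let $\pi_j$ be the $j$-th projection of $S$ and $\eta_j$ its kernel. For $i\ne j$, let $\alpha_{ij}$ be the congruence of $S$ generated by $(u^i,u^j)$. Then $\pi_i\alpha_{ij}=\mu_i$ and $\pi_j\alpha_{ij}=\mu_j$, while $\alpha_{ij}\le\eta_l$ for all other $l$.

(a) Suppose that $\mu_1$ is abelian and $\mu_2$ is not. By minimality, $[\mu_2,\mu_2]=\mu_2$. Put $\alpha=\alpha_{12}$, $\psi=[\alpha,\alpha]$ and $\nu=\alpha\wedge\eta_2$. By (C2), we have $\psi\le\eta_1$ and $\alpha\le\psi\vee\eta_2$. Modularity then gives $\alpha=\psi\vee\nu$.

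Moreover $[\nu,\nu]\le\psi\wedge\eta_2=0$. By (C3), some $w\in S$ is $\psi$-related to $u^2$ and $\nu$-related to $u^1$. It agrees with $u^2$ outside coordinate $2$ and with $u^1$ in coordinate $2$. So $w=y$, a contradiction.

(b) Suppose that $\mu_1$ is not abelian. Let $R$ be a subalgebra of $\prod_jB_j$ that is maximal subject to containing $S$ and omitting $y$. View $R$ as a bipartite graph between the first coordinate and the remaining ones, and write $y=(y_1,y')$.

We claim that two elements of $B_1$ with a common neighbor have the same neighbors. Otherwise there are $(x,z),(x',z),(x,z')\in R$ with $(x',z')\notin R$. By maximality, some term produces $y$ from $(x',z')$ and members of $R$. Replacing $(x',z')$ by $(x,z')$, $(x,z)$ and $(x',z)$ in turn gives members of $R$ of the form
$$(d,y'),\qquad(d,w),\qquad(y_1,w).$$
Applying $P$ from Fact 2 to these three tuples followed by $u^1,\dots,u^k$ yields $y\in R$. This contradiction proves the claim.

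By (C1), tuples related by $[\alpha_{12},\alpha_{13}]$ differ at most in the first coordinate. By (C2), $\pi_1[\alpha_{12},\alpha_{13}]=[\mu_1,\mu_1]=\mu_1$. Hence $a_1$ and $y_1$ are joined by a sequence in which consecutive elements have a common neighbor. Since $y'$ is a neighbor of $a_1$, the claim gives $y\in R$, a contradiction. ∎

**Lemma 8.** Let $\Gamma$ have a $k$-edge polymorphism, $k\ge3$. Let $S\le B_1\times\dots\times B_t$ be subdirect with all $|B_j|\le\beta$. Suppose that $b\in\prod_jB_j$ agrees, on every set of at most $k-1$ coordinates, with some member of $S$. Then a single member of $S$ agrees with $b$ on at least $\beta^{-\beta}t$ coordinates.

*Proof.* Fix a maximal chain of congruences in each $B_j$. The blocks of these congruences, called *cells*, form a tree with one level per congruence. Its root is $B_j$ and its leaves are the singletons. Call a non-root cell *abelian* if $\theta^+/\theta$ is abelian in $B_j/\theta$, where $\theta$ and $\theta^+$ are the congruences of its level and of its parent's level.

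We maintain cells $C_1,\dots,C_t$, initially the roots, such that the subalgebra $S'=S\cap\prod_jC_j$ is nonempty. Let $F_i$ be the $i$-th projection of $S'$. For $j=1,\dots,t$, repeat the following step while $b_j\in F_j$ and $C_j$ is not a leaf.

- If the children of $C_j$ are not abelian, replace $C_j$ by the child containing $b_j$.
- If they are abelian, replace $C_j$ by a uniformly random child among those that meet $F_j$.

At all times, every proper ancestor of $C_j$ contains $b_j$, and so does $C_j$ itself unless it is abelian. We now fix $i$ and bound the probability that $b_i$ remains in $F_i$.

*A non-abelian step never removes $b_i$ from $F_i$.* This is clear for a step at coordinate $i$. Suppose that a step at $j\neq i$ removes it. Take the cells after the step, but use the leaf $\{b_i\}$ in coordinate $i$. Their product misses $S$. Replace cells by their parents, one at a time, for as long as the product still misses $S$. The cell in coordinate $j$ is never replaced, because $b_i\in F_i$ held before the step.

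Let $J$ be the set of coordinates whose resulting cell is not a root. Project $S$ onto $J$, and factor each coordinate by the congruence of its cell. The tuple of cells then satisfies the hypotheses on $y$ in Lemma 7. The cell in coordinate $j$ is not abelian, so by part (a) none of the cells is. Hence each contains the corresponding entry of $b$, and the assumption on $b$ forces $|J|\ge k$. This contradicts part (b).

*In an abelian step, the possible new sets $F_i$ are pairwise equal or disjoint.* Let the step be at coordinate $j$. Take $u,v,w\in S'$ with $u_j,v_j$ in one child, $w_j$ in another, and $v_i=w_i$. By (C4), the tuple $p(u,v,w)\in S'$ has $i$-th entry $u_i$, and its $j$-th entry lies in the child containing $w_j$. This proves the assertion.

Thus in an abelian step either every choice preserves $F_i$, or every choice shrinks it and $b_i$ is retained with probability at least $1/\beta$. As $F_i$ shrinks fewer than $\beta$ times, $b_i$ survives with probability at least $\beta^{-\beta}$. If it survives, the process ends with $C_i=\{b_i\}$. The expected number of coordinates on which a member of the final $S'$ agrees with $b$ is therefore at least $\beta^{-\beta}t$. ∎

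**Theorem 9.** If $\Gamma$ has a $k$-edge polymorphism, $k\ge3$, then Learn($\Gamma$) can be solved in polynomial time from $\tilde O(\ell^k/\varepsilon)$ samples.

*Proof.* Let $r$ be the maximum arity in $\Gamma$. For every partial assignment to at most $(k-1)r$ variables that extends to a member of $Q$, compute one extension. This takes polynomial time by Fact 2. By Lemma 4, it suffices to show that these extensions form an $\Omega(\ell^{1-k})$-pool.

Let $X_1,\dots,X_t$ be negative samples, and let $\bar v_i$ be the scope of a constraint of $X_i$ that $h$ violates. For $|T|\le k-1$, one of the computed extensions, say $g_T$, agrees with $h$ on all $\bar v_i$ with $i\in T$.

Given a nonempty $Y\subseteq[t]$, project the subalgebra generated by the $g_T$ with $T\subseteq Y$ onto $(\bar v_i)_{i\in Y}$, treating each scope as one coordinate. Lemma 8 applies with $b_i=h(\bar v_i)$ and $\beta=|D|^r$. An assignment that agrees with $h$ on $\bar v_i$ rejects $X_i$. So Lemma 6 applies with $c=k-1$ and $\tau=\beta^{-\beta}$. ∎

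Two further choices of pool complete our upper bounds.

**Theorem 10.**

(a) If $\Gamma$ is Boolean and preserved by $\wedge$ and $\vee$, then Learn($\Gamma$) can be solved in polynomial time from $\tilde O(\ell^2/\varepsilon)$ samples.

(b) If partial assignments can be extended to solutions of $\Gamma$-instances in polynomial time, then Learn($\Gamma$) can be solved from $\tilde O(\ell/\varepsilon)$ samples in time $n^{O(\ell)}\mathrm{poly}(1/\varepsilon,1/\delta)$.

*Proof.* (a) The relations of $\Gamma$ are conjunctions of implications and unit clauses. The pool consists of the greatest member of $Q$ and, for each variable $v$, the greatest member with $v=0$ if there is one. These can be found by unit propagation.

For each negative sample $X_i$, choose one of its clauses that $h$ violates. If a variable $v$ occurs positively in this clause, let $g_{\{i\}}$ be the greatest member of $Q$ with $v=0$. Otherwise let it be the greatest member of $Q$. In both cases $g_{\{i\}}\ge h$. Hence $\bigwedge_{i\in Y}g_{\{i\}}$ violates the chosen clause of every $X_i$ with $i\in Y$, and Lemma 6 applies with $c=\tau=1$.

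(b) Use the pool from Theorem 9, with partial assignments to $O(\ell)$ variables. By the $\varepsilon$-net theorem [18], any set of negative samples has a subset of size $O(\ell)$ such that every assignment rejecting the whole subset rejects at least half of the set. Some member of the pool rejects the whole subset, so we have a $\frac12$-pool. ∎

## 4 Lower Bounds for Arbitrary Hypotheses

In all our reductions, the instances have the form $X_i=B\cup Z_i$, with a common *base* $B$ and *tests* $Z_1,\dots,Z_t$. An assignment that violates the base gives every instance label $0$.

**Definition 11.** A language $\Gamma$ *defeats* a function $m(\ell,n)\ge1$ if for all constants $\Delta,\zeta>0$ there are a constant $\ell$ and an $O(2^{\zeta N})$-time algorithm with the following behavior for large $N$. Given a 3-CNF formula $\varphi$ with $N$ variables and at most $\Delta N$ clauses, it outputs a base and $t=t(N)\le N$ tests over $n$ variables, where $m(\ell,n)\le\zeta t$. If $\varphi$ has a unique solution $a$, then:

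1. some solution of the base labels the tests by $(a_1,\dots,a_t)$;
2. the labelings produced by solutions of the base, together with the two constant labelings, have VC dimension at most $\ell$.

**Lemma 12.** Assume rETH. If $\Gamma$ defeats $m$, then no fixed-parameter learner for Learn($\Gamma$) uses $O(m)$ samples.

*Proof.* Suppose that there is such a learner, and fix $\rho>0$. We solve 3-SAT with at most one solution in randomized time $2^{6\rho N}\mathrm{poly}(N)$. Since $\rho$ is arbitrary, this contradicts rETH.

By the sparsification lemma [20], the input is equivalent to a disjunction of $2^{\rho N}$ formulas on the same variables, each with at most $\Delta N$ clauses for a constant $\Delta$. Each of them has at most one solution. Consider one that has a solution $a$.

Choose $\varepsilon<1/2$ with binary entropy at most $\rho$, and let $\delta=1/2$. For these values, the learner draws at most $Cm$ samples and runs in time $O(f(\ell)n^c)$, for constants $C$ and $c$. Apply Definition 11 with $\zeta=\rho/(C+c+1)$.

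Run the learner, cut off at its time and sample bounds, on instances $X_i$ with $i$ uniform in $[t]$. Supply a coin toss for each label. With probability at least $2^{-C\zeta t}/2$, all supplied labels are the correct labels $a_i$ and the output has error at most $\varepsilon$. Evaluate the output on $X_1,\dots,X_t$, and choose a uniformly random string within Hamming distance $\varepsilon t$ of the result. There are at most $2^{\rho t}$ such strings, and $\zeta t\ge1$. We therefore obtain $(a_1,\dots,a_t)$ with probability at least
$$2^{-(C+1)\zeta t-\rho t}\ge2^{-2\rho t}.$$

Cover the variables by at most $2N/t$ blocks of size $t$. Run the procedure independently for each block, renaming the variables so that the block comes first. This recovers $a$ with probability at least $2^{-4\rho N}$, in time $2^{\rho N}\mathrm{poly}(N)$. Repeat this $O(2^{4\rho N})$ times for each sparse formula, and check every candidate solution. ∎

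The simplest application places the whole formula in the base.

**Theorem 13.** Assume rETH. No polynomial-time learner for hidden 3-colorings uses $o(n)$ samples, even when $\ell=1$.

*Proof.* Let the base be the graph produced from $\varphi$ by the standard reduction to 3-Coloring. It has $O(N)$ vertices, including adjacent vertices $\mathsf{true}$ and $\mathsf{false}$ and a vertex $x_i$ for each variable. Proper colorings give each $x_i$ the color of $\mathsf{true}$ or $\mathsf{false}$, and the assignments encoded in this way are exactly the solutions of $\varphi$.

Let $t=N$, and let $Z_i$ be the edge between $x_i$ and $\mathsf{false}$. Every proper coloring of the base produces the labeling $a$. A family of at most three labelings has VC dimension at most one. Thus every $m=o(n)$ is defeated, and the proof of Lemma 12 invokes the learner only with $\ell=1$. ∎

Horn formulas are easy to satisfy, so their base cannot hide a solution on its own. Instead we arrange that any assignment failing several tests must have found one.

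**Theorem 14.** The language of Horn clauses with at most three literals defeats every function $m(\ell)$. Hence, under rETH, it has no fixed-parameter learner whose sample bound depends only on $\ell$.

*Proof.* Let $\kappa=\lceil2/\zeta\rceil$, $\ell=\kappa$ and $t=\max\{\kappa,\lceil m(\kappa)/\zeta\rceil\}$.

*Construction.* Let $\mathbb F$ be the field of size $2^{\lceil N/\kappa\rceil}$, and fix distinct $\xi_1,\dots,\xi_t\in\mathbb F$. Read each $w\in\{0,1\}^N$, padded with zeros, as the coefficients of a polynomial $P_w$ of degree less than $\kappa$. Introduce variables $z_{i,s}$ for $i\in[t]$ and $s\in\mathbb F$. The test $Z_i$ requires $z_{i,s}=0$ for all $s$.

For each $J\subseteq[t]$ of size $\kappa$, take a Boolean circuit of size $|\mathbb F|\cdot\mathrm{poly}(N)$ that reads $(s_i)_{i\in J}$ and interpolates the polynomial of degree less than $\kappa$ with values $s_i$ at $\xi_i$. Its output $\mathsf{bad}$ is $1$ unless this polynomial is $P_w$ for a solution $w$ of $\varphi$. When $\mathsf{bad}$ is $0$, its further outputs for $i\in[t]$ and $s\in\mathbb F$ are as follows: $o_i=w_i$, and $o_{i,s}=1$ exactly when $w_i=0$ and $P_w(\xi_i)=s$.

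Give every wire $g$ of every circuit two variables $g^0$ and $g^1$. For each circuit, the base contains:

- $z_{i,s}\to g^b$, whenever $i\in J$ and the input wire $g$ carries $b$ when $s_i=s$;
- $g_1^{b}\wedge g_2^{b'}\to g^{b\circ b'}$, for each gate $g=g_1\circ g_2$ and all bits $b,b'$;
- $\neg\mathsf{bad}^1$, as well as $o_{i,s}^1\to z_{i,s}$ and $\neg(o_i^1\wedge z_{i,s})$ for all $i,s$.

The construction takes time $O(2^{\zeta N})$.

*Correctness.* Set $z_{i,s}=1$ exactly when $a_i=0$ and $s=P_a(\xi_i)$. In each circuit, set $g^b=1$ exactly when $g$ carries $b$ on input $(P_a(\xi_i))_{i\in J}$. This satisfies the base and produces the labeling $(a_1,\dots,a_t)$.

Conversely, suppose that a solution of the base fails all tests in a set $J$ of size $\kappa$. Choose $s_i$ with $z_{i,s_i}=1$ for $i\in J$. By induction over the circuit for $J$, we have $g^b=1$ whenever $g$ carries $b$ on this input. So the interpolated polynomial is $P_a$, and the last group of clauses forces the labeling $(a_1,\dots,a_t)$.

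Counting the all-zero labeling, at most two labelings thus have $\kappa$ or more zeros. Shattering $\kappa+1$ tests would require at least three. ∎

To obtain exact exponents we need a gap between satisfiable and unsatisfiable formulas. Call two vertex sets *joined* if every vertex of one is equal or adjacent to every vertex of the other.

**Lemma 15.** For all $\Delta,\eta,\zeta>0$ there are arbitrarily large constants $p$ for which the following can be done in time $O(2^{\zeta N})$. Given a 3-CNF formula with $N$ variables and at most $\Delta N$ clauses, construct a graph partitioned into $p$ independent *parts* such that:

- if the formula is satisfiable, the graph has a clique of size $p$;
- otherwise, among any two joined sets, one meets fewer than $p^\eta$ parts.

*Proof.* Take the verifier of Fact 3 for a large $\kappa$, and let $\Omega$ be its set of random strings. Put $p=\lceil\kappa^{2/\eta}\rceil$ and $s=\lceil4\ln(2p)\rceil$.

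*Construction.* There are sets $\Omega_1,\dots,\Omega_p\subseteq\Omega$ of size at most $s$ such that any $\kappa^2$ of them cover more than three quarters of $\Omega$. Indeed, if each consists of $s$ uniform draws, the failure probability is at most $(2p)^{\kappa^2}(3/4)^{s\kappa^2}<1$. Such sets can be found in constant time.

A *view* for a random string lists the positions and symbols read in an accepting run on that string. A vertex of part $j$ is a choice of mutually consistent views, one for each string in $\Omega_j$. Vertices in different parts are adjacent if their views are consistent. Each part has at most $2^{qsN/\kappa}$ vertices. Since $s=O(\log\kappa)$, the time bound holds for large $\kappa$.

*Correctness.* A proof that is always accepted gives a clique of size $p$. Now suppose that two joined sets each meet at least $p^\eta\ge\kappa^2$ parts. More than half of the random strings then have a view in both sets. The two views of such a string are consistent, and hence equal.

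Any position that occurs in both sets receives the same symbol in all its occurrences in them. These symbols therefore define a proof that is accepted with probability greater than $1/2$. So the formula is satisfiable. ∎

Let $\mathrm{NAND}_r=\{0,1\}^r\setminus\{(1,\dots,1)\}$. Instances over this relation are hypergraphs, and an assignment accepts one if its set of ones is independent. Exchanging $0$ and $1$ gives $r$-Hitting Set, which for $r=2$ is Vertex Cover.

**Theorem 16.** Let $r\ge2$. The language $\{\mathrm{NAND}_r\}$ defeats $\ell^{c}$ for every $1\le c<r+1$. Hence, under rETH, the sample exponent of $r$-Hitting Set is $r+1$, and that of Vertex Cover and Independent Set is $3$.

*Proof.* The upper bound follows from Theorem 9, because $\mathrm{NAND}_r$ is preserved by the near-unanimity operation that returns $1$ when at least $r$ of its $r+1$ arguments are $1$.

For the lower bound, choose $\eta>0$ with $c(1+r\eta)<r+1$. Take a large $p$ from Lemma 15, applied with $\Delta+1$, $\eta$ and $\zeta/(2r)$. Let $t=p\binom pr$, and identify $[t]$ with the set of pairs $(J,i)$, where $J\subseteq[p]$ has size $r$ and $i\in[p]$.

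*Construction.* For each $y\in\{0,1\}^t$, add unit clauses to $\varphi$ that fix its first $t$ variables to $y$. Let $G_y$ be the graph that Lemma 15 constructs for the resulting formula. Let $G$ be the disjoint union of these constantly many graphs. Its vertices are our variables.

The base consists of all $r$-sets of vertices that are not cliques in $G$. The test $Z_{J,i}$ contains, for every $y$ with $y_{J,i}=0$, all $r$-cliques of $G_y$ that have one vertex in each part from $J$.

*Correctness.* Let $S$ be independent in the base. If $|S|<r$, it passes every test. Otherwise $S$ is a clique in some $G_y$. If $K$ is the set of parts that it meets, then
$$S\text{ fails }Z_{J,i}\iff J\subseteq K\text{ and }y_{J,i}=0.$$

For $y=(a_1,\dots,a_t)$, this gives at most $2^p$ labelings, and a clique of size $p$ produces $y$ itself. For every other $y$, the formula behind $G_y$ is unsatisfiable. Since $S$ is joined to itself, we have $|K|<p^\eta$. The labeling is then determined by $K$ and at most $p^{1+r\eta}$ bits.

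In total there are at most $2+2^p+2^{p+p^{1+r\eta}}$ labelings, so we may take $\ell=O(p^{1+r\eta})$. As $t=\Theta(p^{r+1})$, we have $\ell^c\le\zeta t$ for large $p$. ∎

A general language need not be able to express conflicts between variables of the same kind. We can do without them at the cost of one in the exponent. An *$r$-ary cross* on a finite set $F$ is a relation
$$\{(x_1,\dots,x_r)\in F^r: x_j\in U_j\text{ for some }j\},$$
where $U_1,\dots,U_r$ are nonempty proper subsets of $F$. Boolean implication is a binary cross.

**Lemma 17.** Let $r\ge2$. A language consisting of an $r$-ary cross defeats $\ell^c$ for every $1\le c<r$.

*Proof.* Choose $\eta>0$ with $c(1+r\eta)<r$. Define $G_y$ and $G$ as in Theorem 16, now with $t=p^r$ and with $[t]$ identified with $[p]^r$.

*Construction.* The variables are the pairs $(v,j)$ with $v\in V(G)$ and $j\in[r]$. To *forbid* a tuple $(v_1,\dots,v_r)$ means to impose the cross on $(v_1,1),\dots,(v_r,r)$. The base forbids every tuple with two entries that are neither equal nor adjacent. For $\bar\imath\in[p]^r$, the test $Z_{\bar\imath}$ forbids, for every $y$ with $y_{\bar\imath}=0$, all tuples whose $j$-th entry lies in part $i_j$ of $G_y$ for each $j$.

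*Correctness.* Given a solution of the base, let $S_j$ be the set of vertices $v$ for which $(v,j)$ has a value outside $U_j$. If some $S_j$ is empty, every test is passed. Otherwise the sets $S_j$ are pairwise joined, and so they lie in a single $G_y$. Let $K_j$ be the set of parts met by $S_j$. Then $Z_{\bar\imath}$ fails exactly when $\bar\imath\in K_1\times\dots\times K_r$ and $y_{\bar\imath}=0$.

For $y=(a_1,\dots,a_t)$, this gives at most $2^{rp}$ labelings. Taking every $S_j$ to be the same clique of size $p$ produces $y$. For any other $y$, at most one $K_j$ has size $p^\eta$ or more. The labeling is then determined by the sets $K_j$ and at most $p^{1+r\eta}$ bits. Again we may take $\ell=O(p^{1+r\eta})$, and $\ell^c\le\zeta t$ for large $p$. ∎

Let $\sigma^*(\Gamma)$ be the supremum of $\sigma(\Gamma')$ over all languages $\Gamma'\supseteq\Gamma$ that have the same idempotent polymorphisms as $\Gamma$.

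**Theorem 18.** Assume rETH, and let $\Gamma$ be a language over any finite domain.

1. If $e(\Gamma)=2$, then $\sigma^*(\Gamma)=1$.
2. If $3\le e(\Gamma)<\infty$, then $e(\Gamma)-1\le\sigma^*(\Gamma)\le e(\Gamma)$.
3. If $e(\Gamma)=\infty$, then $\sigma^*(\Gamma)=\infty$.

*Proof.* Edge operations are idempotent, so Theorems 5 and 9 give the upper bounds.

Let $2\le r<e(\Gamma)$. A variety has an $r$-edge term exactly when it has an $r$-cube term [3]. An idempotent variety without an $r$-cube term has an $r$-ary cross that is a subalgebra of $F^r$, where $F$ is its free algebra on two generators [22]. For the variety generated by $D$, the algebra $F$ is a subalgebra of $D^{|D|^2}$. Thus $F$ and the cross can both be viewed as relations on $D$ that are preserved by all idempotent polymorphisms. Add them to $\Gamma$ to form $\Gamma'$.

In the construction of Lemma 17, replace each variable by a tuple of $|D|^2$ variables, and require in the base that this tuple lies in $F$. The labelings are unchanged, so $\sigma(\Gamma')\ge r$ by Lemma 12. ∎

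## 5 Exact Exponents for All Boolean Languages

On the Boolean domain we can determine the exponent of each individual language. The tests must consist of constraints from $\Gamma$, but the base is more flexible.

**Lemma 19.** In Definition 11, the base may use a fixed finite set of relations pp-definable from $\Gamma$. Suppose further that $\Gamma$ is Boolean and that every binary polymorphism $f$ with $f(0,0)=f(1,1)$ is constant. Then these definitions may also use the constants $0$ and $1$. Translating the base to $\Gamma$ increases the size by a constant factor and adds only constant labelings.

*Proof.* Replace each constraint of the base by its definition, using fresh auxiliary variables and merging variables that are required to be equal. This does not change the labelings produced by solutions of the base.

To remove constants, merge all variables required to be $0$ into a variable $v_0$, and all those required to be $1$ into a variable $v_1$. The relation
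$$W=\{(f(0,0),f(0,1),f(1,1)): f\text{ is a binary polymorphism}\}$$
is preserved by all polymorphisms, so it is pp-definable. It contains $(0,0,1)$ and $(0,1,1)$. Add $W(v_0,x,v_1)$ for each existing variable $x$, and expand these constraints as before.

Solutions with $(v_0,v_1)=(0,1)$ produce exactly the original labelings. If a solution has $(v_0,v_1)=(1,0)$, then negation is an automorphism of $\Gamma$, and negating the solution preserves its labeling. If $v_0=v_1$, then all variables in the tests share one value, and the corresponding constant operation is a polymorphism. Every test made of nonempty relations is then passed. Empty relations cannot occur in a test that is ever passed, and our constructions do not use them. ∎

**Theorem 20.** Assume rETH, and let $\Gamma$ be a Boolean language. The first applicable case below holds.

1. If $x\oplus y\oplus z$ is a polymorphism, then $\sigma(\Gamma)=1$.
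2. If both $\wedge$ and $\vee$ are polymorphisms, then $\sigma(\Gamma)=2$.
3. If $\Gamma$ has a near-unanimity polymorphism, then $\sigma(\Gamma)$ is the least arity of one.
4. If $\wedge$ or $\vee$ is a polymorphism, then no fixed-parameter learner has a sample bound depending only on $\ell$. However, $\tilde O(\ell/\varepsilon)$ samples suffice in time $n^{O(\ell)}\mathrm{poly}(1/\varepsilon,1/\delta)$.
5. Otherwise, no polynomial-time learner uses $o(n)$ samples, even when $\ell=1$.

In cases 1–3, a polynomial-time learner attains the exponent up to logarithmic factors.

*Proof.* The upper bounds are Theorems 5, 9 and 10. For the lower bounds, let $\mathcal R$ be the class of relations pp-definable from $\Gamma$ and the constants. Outside case 1, Post's lattice and its description by clauses [10] leave the following possibilities, up to exchanging $0$ and $1$.

- **(I)** $\mathcal R$ consists of all conjunctions of implications and unit clauses. This is case 2.
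- **(II)** $\mathcal R$ consists of all relations definable in 2-CNF. This is case 3 with arity $3$.
- **(III)** For some $r\ge2$, $\mathcal R$ contains $\mathrm{NAND}_r$, and its members are conjunctions of unit clauses, implications and negative clauses of width at most $r$. This is case 3 with arity $r+1$.
- **(IV)** $\mathcal R$ consists of all Horn relations. This is case 4.
- **(V)** $\mathcal R$ consists of all relations. This is case 5.

Assume for now that Lemma 19 allows constants. The base may then use relations from $\mathcal R$, and the tests may use variables that the base fixes to constants. It remains to express the tests.

*Possibilities (I) and (II).* Every relation is determined by its projections onto at most two coordinates. Since $\Gamma$ is not affine, some $R\in\Gamma$ has a binary projection with exactly three pairs. Choose $u,v,w\in R$ projecting onto these pairs, with the pair of $v$ at Hamming distance one from both others. Replacing $v$ by the majority of $u,v,w$ keeps its pair and ensures $v_j\in\{u_j,w_j\}$ for every $j$.

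In coordinate $j$ of $R$, substitute $v_j\oplus x$ if $u_j\ne v_j$, substitute $v_j\oplus y$ if $w_j\ne v_j$, and substitute the constant $v_j$ otherwise. The resulting constraint is equivalent to $\mathrm{NAND}_2(x,y)$. In (II), the base can supply a negated copy of every variable, so the construction of Theorem 16 applies with $r=2$.

In (I), the three pairs form a chain, and using $\wedge$ and $\vee$ we may choose $u\le v\le w$. The substitution then involves only $\neg x$, $y$ and constants. Treating $\neg x$ as a variable, we obtain an implication. The construction of Lemma 17 applies with $r=2$.

*Possibility (III).* Some $R\in\Gamma$ implies a clause $\neg x_1\vee\dots\vee\neg x_r$ on its coordinates but no proper subclause of it. Otherwise negative clauses of width $r-1$ would suffice for $\Gamma$, hence for $\mathcal R$, and $\mathrm{NAND}_r$ would not be definable.

For a coordinate $z$ of $R$, let $L(z)$ be the set of all $i$ such that $R$ implies $x_i\to z$. Minimality of the clause gives $L(x_i)=\{i\}$. Substitute $0$ for $z$ if $L(z)=\emptyset$, substitute $x_i$ if $L(z)=\{i\}$, and substitute $1$ if $|L(z)|\ge2$.

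All positive unit clauses and implications of $R$ become true. A negative clause becomes true if one of its variables has empty $L$. Otherwise, any choice of one index from each of its at most $r$ sets $L(z)$ gives a negative clause on the $x_i$ that $R$ implies. By minimality, every such choice uses all of $[r]$. So the sets are $r$ distinct singletons, and the clause becomes $\mathrm{NAND}_r(x_1,\dots,x_r)$. The substituted constraint is therefore exactly $\mathrm{NAND}_r$, and the construction of Theorem 16 applies.

*Possibilities (IV) and (V).* As $\vee$ is not a polymorphism, some $R\in\Gamma$ is not upward closed. Thus changing a single $0$ to $1$ takes some tuple out of $R$. Fixing the other coordinates to their values in that tuple expresses the test $z=0$.

In (IV), the construction of Theorem 14 now applies. In (V), let the base express $\varphi(x_1,\dots,x_N)$ and $z_i=\neg x_i$, and let the $i$-th test be $z_i=0$. There are $O(N)$ variables, and every solution of the base produces the labeling $a$. We conclude as in Theorem 13.

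Finally, suppose that Lemma 19 does not allow constants. Then one of $x\oplus y$, $x\oplus y\oplus1$, $x\wedge\neg y$ and $x\vee\neg y$ is a polymorphism. The first two lead to case 1, so by duality we may assume that it is $x\wedge\neg y$. This operation generates the idempotent operation $x\wedge(\neg y\vee z)$, which preserves neither implication nor binary disjunction. Hence we are in (III).

Here the constant $0$ is defined by $R(z,\dots,z)$, and the constant $1$ is never substituted. To see the latter, use minimality to choose $u^i\in R$ with $x_i=0$ and all other $x_j=1$. If distinct $i,j$ belonged to $L(z)$, then $u^j\wedge\neg u^i\in R$ would have $x_i=1$ and $z=0$, which is impossible. So the construction of Theorem 16 applies here as well. In every case, Lemma 12 gives the stated lower bound. ∎

## 6 Concluding Remarks

Hidden 2-colorings, vertex covers and 3-colorings can all be predicted in polynomial time, and each needs only $O(\ell)$ samples when time is unlimited. Under rETH, requiring fixed-parameter time gives them the sample exponents $1$, $3$ and $\infty$. Worst-case parameterized complexity can thus determine how much data a learner needs, whatever hypothesis it outputs.

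Several questions remain. Both ends of the interval in Theorem 18 occur, since implications and vertex covers both have $e(\Gamma)=3$. We do not know what decides the value on larger domains, nor how to classify individual non-Boolean languages. It would also be interesting to derive the same exponents from the fixed-parameter intractability of W[1] alone, and to find out which of them persist when the sample bound may contain a factor of $\log n$.
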